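# Exact asymptotic minimax risk in explosive vector autoregressions, branching processes and other non-ergodic experiments under asymmetric loss

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asymptotic minimax risk under unbounded asymmetric loss is determined, with its constant, in non-ergodic experiments whose mixed normal risk bound may be infinite, and an estimator attaining it is constructed. The results cover a general class of one-parameter experiments, supercritical Galton–Watson processes, and purely explosive Gaussian vector autoregressions with arbitrary Jordan structure. Under squared error or LINEX loss, least squares is shown to be inefficient at every purely explosive matrix with simple eigenvalues.

## 1. Introduction

An asymptotic theory of estimation has to say how small the risk can be made and which estimator makes it so. For locally asymptotically normal experiments the standard answer is the minimax bound of Hájek [8]. Jeganathan [9] and Basawa and Scott [2] carried it over to locally asymptotically mixed normal (LAMN) experiments, in which the observed information, multiplied by a norming constant $\delta_n^2$, converges to a random variable $W$. Asymmetric losses were treated by Takagi [19] in the normal case and by Bhattacharya and Basu [4] in the LAMN case. The usual examples are the LINEX and two-sided power losses,

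$$l(x)=b(e^{ax}-ax-1),\qquad l(x)=C_1x_+^p+C_2x_-^p. \tag{1.1}$$

For the power loss the LAMN bound is a multiple of $\delta_n^pE(W^{-p/2})$, and for LINEX it involves $E(W^{-1})$. The two standard non-ergodic models, both used in [4], are the explosive autoregression, where $W\sim\chi_1^2$, and the geometric branching process, where $W$ is exponential. In both, $E(W^{-1})=\infty$. The theory then gives neither the order of the risk nor an optimal estimator. The risk is generated by exponentially rare paths which fail to explode, and these disappear from the limit experiment.

Such paths have been studied for particular estimators. Le Breton and Pham [10] obtained the bias, and Bercu [3] the large deviations, of scalar least squares. Ney and Vidyashankar [12] found three regimes for the harmonic moments of a branching process. For explosive vector autoregressions, Faradonbeh et al. [7] and Sarkar and Rakhlin [16] bounded the least squares error in probability when every eigenvalue has geometric multiplicity one. Without that condition least squares is inconsistent (Nielsen [13], Phillips and Magdalinos [15]). Djehiche and Mazhar [6] gave a minimax lower bound of order $s^{-2n}$ for the mean squared error over matrices with least singular value at least $s>1$.

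In the present work matching lower and upper bounds are obtained. The optimal estimator maximizes the likelihood after division by the exponential rate of the rare paths, and is then shifted to allow for the asymmetry of the loss. Some consequences for squared error and LINEX loss are as follows.

- In a purely explosive vector autoregression with simple eigenvalues, a real eigenvalue $\lambda$ contributes a term of order $n^{-1/2}|\lambda|^{-n}$ to the minimax risk, and a non-real one a term of order $n|\lambda|^{-2n}$. Least squares never attains the minimax risk. It loses at least a factor of order $n$ when a real eigenvalue dominates.
- In dimension at least three, the minimax risk near a multiple of the identity is of order $1/n$, so it is not exponentially small.
- In the geometric branching process with mean $m$, the maximum likelihood estimator has mean square efficiency $m\log m/(m\log m+m-1)<1$.

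Section 2 sets out the models, the assumptions and the estimator. Section 3 proves a general lemma, a theorem for one-parameter experiments, and the theorems for branching processes and vector autoregressions. Section 4 discusses the results and their limits.

## 2. Preliminaries

Let $X_1,\dots,X_n$ have law $P_\theta$, where $\theta$ ranges over an open set $\Theta\subset R^k$. Assume that $P_\theta$ has a positive density $\exp\ell_n(\theta)$ with respect to a $\sigma$-finite measure. We allow $P_\theta$ to be a sub-probability measure, so that a branching process may be restricted to survival.

Throughout, $K\subset\Theta$ is compact and $K_0$ is a compact subset of its interior. The letters $c,C$ denote positive constants which do not depend on $n$ or on the data, and $\asymp$ means equality up to such factors. The Euclidean and Frobenius norms are written $|\cdot|$, and $G$ is a standard normal vector independent of the data.

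**Example 2.1** (A purely explosive vector autoregression). Let

$$X_j=AX_{j-1}+\epsilon_j,\qquad X_0=0,$$

with $\epsilon_j$ independent $N(0,I_d)$. The parameter is $\theta=A$, and $\Theta$ consists of all real $d\times d$ matrices whose eigenvalues have modulus greater than one. The maximum likelihood estimator is the least squares estimator $\hat A$.

**Example 2.2** (A supercritical Galton–Watson process). Let $X_0=1$, and let the offspring probabilities be $a_iy^i/\Phi(y)$, where $\Phi(y)=\sum a_iy^i$ and $a_0+a_1>0$. The parameter $y$ is smaller than the radius of convergence and is such that the offspring mean $m$ exceeds one. The quantity to be estimated is $m$.

Write $v$ for the offspring variance, $f$ for the generating function, $f_n$ for its iterates and $q$ for the extinction probability. Put

$$r=f'(q)\in(0,1),\qquad \alpha=\log(1/r)/\log m .$$

All expectations are restricted to $\{X_n>0\}$. Conditioning on this event would divide risks and bounds by the same number. With $S=X_0+\dots+X_{n-1}$ and $\theta=\log(y/\Phi(y))$, which is a decreasing function of $y$, we have

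$$\ell_n(\theta)=\theta S+(X_n-1)\log y. \tag{2.1}$$

The maximum likelihood estimator is $\hat m=1+(X_n-1)/S$.

The loss $l(T-\theta)$ is subject to the following assumptions.

**A1** $l\ge0$ is measurable, bounded on bounded sets, and bounded away from zero outside every neighbourhood of $0$.

**A2** $l(x)=l_0(x)+o(|x|^p)$ as $x\to0$, where $p>0$ and $l_0$ is continuous, positive off $0$ and positively homogeneous of degree $p$.

**A3** For non-negative definite $V$, the minimum $\rho(V)=\min_\beta E\,l_0(\beta+V^{1/2}G)$ is attained at a point $\beta(V)$ which is continuous in $V$ and homogeneous of degree $1/2$.

Note the following.

1. A3 is automatic for $k=1$. It also holds if $l_0$ is strictly convex or is a sum of losses of the individual coordinates. Thus the losses (1.1) and their coordinatewise sums are covered. For LINEX, $p=2$ and $l_0(x)=ba^2x^2/2$.
2. The function $\rho$ is continuous and homogeneous of degree $p/2$, and $\rho(V)\asymp(\operatorname{tr}V)^{p/2}$.
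3. We have $l(x)\ge c\min(|x|^p,1)$, and $l(x)\le C|x|^p$ on bounded sets.

In each model we shall specify a non-random function $\gamma_n(\theta)$ and a random matrix $J(\theta)\ge cI$. Put

$$\Lambda=\ell_n+\gamma_n,\qquad V=J^{-1},\qquad \sigma=(\operatorname{tr}V)^{1/2}.$$

An omitted argument is the true value $\theta$. Let $\tilde\theta$ maximize $\Lambda$ over $K$, and define

$$T_n=\tilde\theta+\beta(V(\tilde\theta)),\qquad B_n(\theta)=E_\theta\,\rho(V). \tag{2.2}$$

We call $T_n$ *asymptotically minimax with risk* $B_n$ if

$$\sup_{\theta\in K_0}\Big|\frac{E_\theta\,l(T_n-\theta)}{B_n(\theta)}-1\Big|\to0 \tag{2.3}$$

and, for every non-empty open $U\subset K_0$,

$$\liminf_{n\to\infty}\ \inf_T\ \sup_{\theta\in U}\frac{E_\theta\,l(T-\theta)}{B_n(\theta)}\ge1. \tag{2.4}$$

The infimum is over all estimators, randomized or not. The normalization has to depend on $\theta$ because the risk varies exponentially with $\theta$.

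## 3. Main results

Let $b_n(\theta)=E_\theta\sigma^p\asymp B_n(\theta)$, and introduce the probability measure $dP^*_\theta=\sigma^p\,dP_\theta/b_n(\theta)$. It weights each sample by its contribution to the bound, and it may be asymptotically singular to $P_\theta$. The first lemma shows that mixed normality under this measure is enough. Write $\xi=J^{1/2}(\tilde\theta-\theta)$ and $\theta_h=\theta+V^{1/2}h$.

**Lemma 3.1.** *Suppose that the following hold under $P_\theta^*$, uniformly in $\theta\in K_0$.*

*(a) $\sigma\to0$ in probability, and $E^*\varphi(\xi,V/\sigma^2)-E^*\varphi(G,V/\sigma^2)\to0$ for every bounded continuous $\varphi$.*

*(b) $E^*\{(|\tilde\theta-\theta|+\sigma(\tilde\theta))/\sigma\}^{2p}=O(1)$.*

*(c) In probability, uniformly for bounded $h$,*

$$V^{1/2}J(\theta_h)V^{1/2}\to I,\qquad \Lambda(\theta_h)-\Lambda(\theta)-h^\top\xi+|h|^2/2\to0 .$$

*Then (2.3) holds. Suppose also that*

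*(d) there are prior densities $\pi_n$ on $U$ such that $\omega_n=\log\pi_n-\gamma_n$ satisfies $\omega_n(\theta_h)-\omega_n(\theta)\to0$, uniformly for bounded $h$, in probability under the joint law $\Pi^*\propto\pi_n(\theta)b_n(\theta)\,d\theta\,dP^*_\theta$.*

*Then (2.4) holds.*

*Proof.* Take any sequence of parameters in $K_0$, and pass to a subsequence along which $V/\sigma^2\Rightarrow V_0$ under $P^*$. By (a), (c) and A3,

$$(T_n-\theta)/\sigma\Rightarrow V_0^{1/2}G+\beta(V_0).$$

Since $T_n$ is bounded, (b) makes $\sigma^{-p}l(T_n-\theta)$ uniformly integrable. By A2, both $E_\theta l(T_n-\theta)/b_n$ and $B_n/b_n$ tend to $E\rho(V_0)>0$. This proves (2.3).

For (2.4), fix $\eta>0$ and let $\phi$ be the density of $G$. If $M$ is large and then $\sigma$ is small enough,

$$\inf_t\int_{|h|\le M}l(t-V^{1/2}h)\phi(h)\,dh\ge(1-\eta)\rho(V). \tag{3.1}$$

Indeed, when $|t|/\sigma$ exceeds a large constant, the region $|h|\le1$ suffices by Note 3. For the remaining $t$, (3.1) follows from A2. Choose $M$ so that also $P(|G|>M/2)<\eta$.

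For given data, call $\theta$ *good* if $|\xi|\le M/2$, $\sigma\le\varepsilon$, and all errors in (c) and (d) are at most $\varepsilon$ for $|h|\le2M$. Suppose a good $\theta$ exists, and let

$$\mathcal E=\{\tilde\theta+V(\theta)^{1/2}h:|h|\le M\}.$$

On $\mathcal E$ the joint density $\pi_ne^{\ell_n}$ is a constant multiple of $\phi(h)$, up to factors $e^{\pm2\varepsilon}$. If $\theta_1$ is any good point, then $J(\theta_1)$ and $J(\theta)$ both agree with $J(\tilde\theta)$ up to factors $1+O(\varepsilon)$. For small $\varepsilon$ it follows that $\theta_1\in\mathcal E$ and $\rho(V(\theta_1))\le(1+\eta)\rho(V(\theta))$. Hence, by (3.1), for every decision $t$,

$$\int l(t-\theta_1)\,\pi_ne^{\ell_n}\,d\theta_1\ \ge\ \frac{1-\eta}{1+\eta}\,e^{-4\varepsilon}\int_{\rm good}\rho(V(\theta_1))\,\pi_ne^{\ell_n}\,d\theta_1 .$$

This is trivially true if no good point exists. Now integrate over the data. The $\Pi^*$-probability that $\theta$ is not good is at most $\eta+o(1)$, and $\rho(V)\asymp\sigma^p$. The Bayes risk is therefore at least $(1-C\eta-C\varepsilon-o(1))\int B_n\pi_n\,d\theta$, which gives (2.4). □

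For a scalar parameter, the conditions of the lemma can be reduced to a continuity property of the Laplace transform of the information. Let $K$ be an interval, let $\Lambda$ be three times differentiable, and take $J=1-\Lambda''$. Let $j_n\ge1$ be a non-random lower bound for $J$ on $K$, and put

$$\Psi_n(\theta,\lambda)=e^{\gamma_n(\theta)}E_\theta e^{-\lambda J(\theta)}.$$

**B1** $\Lambda''\le0$ and $|J'|\le CJ$ on $K$.

**B2** $\Psi_n(\theta_1,\lambda)/\Psi_n(\theta,\lambda)\to1$ along all sequences with $\theta,\theta_1\in K$, $n\to\infty$, $\lambda\to0$, $\lambda j_n=O(1)$ and $\theta_1-\theta=O(\sqrt\lambda)$.

**B3** $P^*_\theta(J\le x)\to0$ uniformly on $K$, for each fixed $x$. This is automatic if $j_n\to\infty$.

Condition B2 extends the continuity condition of Sweeting [17] from the typical scale of the information to its whole lower tail. The change of measure in (3.3) below is adapted from his argument.

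**Theorem 3.1.** *Under A1, A2 and B1–B3, $T_n$ is asymptotically minimax with risk $B_n(\theta)=\rho(1)E_\theta J^{-p/2}$. The same holds for estimating a smooth function $g(\theta)$ with $g'\ne0$, with $g(\tilde\theta)$ and $J/g'^2$ in place of $\tilde\theta$ and $J$. Without B3, the risk of $T_n$ is still $O(B_n)$.*

*Proof.* Conditions (a)–(d) are preserved by a smooth change of parameter, so it suffices to treat $\theta$.

Let $x$ run through $j_n,2j_n,4j_n,\dots$, and put $\psi(x)=E_\theta e^{-J/x}$ and $D_x=\{x/2\le J\le2x\}$. Since $\sum_xx^{-p/2}e^{-J/x}\asymp J^{-p/2}$,

$$b_n(\theta)\asymp\sum_xx^{-p/2}\psi(x). \tag{3.2}$$

For fixed $x_0$, the terms with $x\le x_0$ sum to at most $CE_\theta e^{-J/x_0}$, which is $o(b_n)$ under B3.

Let $n,x\to\infty$, with $\theta\in K_0$ allowed to vary, and set $Z=\Lambda'(\theta)/\sqrt x$ and $Y=J/x$. For fixed $h$ and $\theta_1=\theta+h/\sqrt x$,

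$$\Psi_n(\theta_1,\lambda)=e^{\gamma_n(\theta)}E_\theta\exp\{\Lambda(\theta_1)-\Lambda(\theta)-\lambda J(\theta_1)\}.$$

Take $\lambda=\mu/x$ with $\mu>0$ fixed. Taylor's formula, B1 and B2 give

$$E_\theta\exp\{hZ-(h^2/2+\mu+o(1))Y\}=(1+o(1))E_\theta e^{-\mu Y}, \tag{3.3}$$

where the $o(1)$ in the exponent is uniform in the data. With $h=\pm1$ and $\mu=1$ we obtain, for large $n$ and $x$,

$$E_\theta e^{|Z|-2Y}\le3\psi(x). \tag{3.4}$$

Let $\nu$ be a vague limit point, on $R\times[0,\infty)$, of the laws of $(Z,Y)$ divided by $\psi(x)$. For $|h|<1$ and $\mu>2$, (3.4) permits passage to the limit in (3.3):

$$\int e^{hz-h^2y/2}e^{-\mu y}\,d\nu=\int e^{-\mu y}\,d\nu .$$

By uniqueness of Laplace transforms, the conditional law of $z$ given $y$ under $\nu$ is $N(0,y)$.

On $D_x$ with $x$ large, B1 gives $-\Lambda''\ge cx$ throughout $K$. Hence $|\xi|\le C|Z|$ there, and $\xi=Z/\sqrt Y+o(1)$ when $Z$ is bounded. On $D_x$ with $x$ bounded, $\xi$ is bounded. Also $\sigma(\tilde\theta)\le C\sigma$. Summing (3.4) over $x$ and using (3.2) proves (b), and thus the last assertion of the theorem.

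Under B3 the same summation shows that $\sigma\Lambda'(\theta)$ is tight under $P^*$ and differs from $\xi$ by $o(1)$ in probability. Then (c) follows from B1.

For (a), note that $V/\sigma^2=1$, and let $\varphi$ be bounded and continuous with $E\varphi(G)=0$. Take a continuous $\chi$ supported in $[1/2,2]$ with $\sum_x\chi(J/x)=1$. The description of $\nu$ shows that

$$E_\theta[J^{-p/2}\chi(J/x)\varphi(\xi)]=o(x^{-p/2}\psi(x))\qquad(n,x\to\infty).$$

Summation gives $E^*\varphi(\xi)\to0$.

For (d), take $\pi_n\propto e^{\gamma_n}$ on an interval $I\subset U$. We must show that the event that $\theta$ lies within $M\sigma$ of an endpoint of $I$ has vanishing $\Pi^*$-probability. By (3.2), and since bounded $x$ are negligible, it suffices that the two layers of width $2M/\sqrt x$ carry a vanishing fraction of $\int_I\Psi_n(\theta,1/x)\,d\theta$ as $n,x\to\infty$. By B2, the integrand is asymptotically constant on each layer of width $L/\sqrt x$, for any fixed $L$. The fraction is therefore at most $2M/L+o(1)$, and $L$ is arbitrary. □

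We apply this to Example 2.2, with $\kappa(\theta)=\log r$ and $\gamma_n=-n\kappa$. The first two derivatives of $\theta$ with respect to $\log y$ are $1-m$ and $-v$. Hence $dm/d\theta=-v/(m-1)$, and (2.1) gives

$$J=1+n\kappa''(\theta)+w(\theta)(X_n-1),\qquad w=v/(m-1)^3 .$$

**Theorem 3.2.** *In Example 2.2 let $B_n=\rho(1)\{v/(m-1)\}^pE_\theta J^{-p/2}$.*

*(i) If $a_0>0$, or if $p\le2\alpha$ on $K$, then $T_n$ is asymptotically minimax for $m$ with risk $B_n$. If $a_0=0$, then on open subsets of $K_0$ where $p>2\alpha$, $B_n$ is the minimax order and $T_n$ attains this order.*

*(ii) At each parameter value,*

$$B_n\asymp\begin{cases}m^{-np/2},&p<2\alpha,\\ n\,r^n,&p=2\alpha,\\ n^{\alpha-p/2}r^n,&p>2\alpha,\ a_0>0,\\ r^n,&p>2\alpha,\ a_0=0.\end{cases}$$

*(iii) The risk of $\hat m$ is at least $cn^\alpha r^n$. In particular, $\hat m$ misses the optimal order whenever $p>2\alpha$.*

*Proof.* We have $r=e^\theta\Phi'(yq)$, and $yq$ is the least non-negative root of $z=e^\theta\Phi(z)$. Iteration from $z=0$ shows that $yq$, and hence $r$, is a power series in $e^\theta$ with non-negative coefficients. If $a_0>0$, at least two coefficients of $r$ are positive, so $\kappa''>0$. If $a_0=0$, then $r=a_1e^\theta$ and $\kappa''=0$. Thus B1 holds, with $j_n\asymp n$ in the first case and $j_n=1$ in the second.

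To check B2, put $s=e^{-\lambda w}$, which lies in $(q,1)$ for small $\lambda$. Then

$$\Psi_n=e^{-\lambda(1+n\kappa''-w)}\{F_n+r^{-n}(q-f_n(0))\},\qquad F_n=r^{-n}(f_n(s)-q). \tag{3.5}$$

The second term in braces lies in $[0,1]$ by convexity. The factor in front has ratio tending to one along the sequences in B2. It remains to study $F_n$.

Write $f[\cdot,\cdot]$ for the divided difference, and set

$$s_j=f_j(s),\qquad t_j=\frac{s_j-q}{1-q},\qquad u_j=\log\frac{t_j}{1-t_j}.$$

Then

$$u_{j+1}-u_j=\log\frac{f[s_j,q]}{f[s_j,1]},\qquad \log F_n=\log(s-q)+\sum_{j<n}\log\frac{f[s_j,q]}r .$$

The increment of $u_j$ is a smooth, strictly negative function of $(\theta,t_j)\in K\times[0,1]$. It equals $-\log m$ at $t_j=1$ and $\log r$ at $t_j=0$. Consequently $u_j\le u_0-cj$ and $\sum_je^{-|u_j|}\le C$. Up to a bounded total error, $u_j$ therefore decreases by $\log m$ per step while positive and by $\log(1/r)$ per step afterwards. As $u_0=\log(1/\lambda)+O(1)$, we obtain

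$$F_n\asymp\min(r^{-n},\lambda^{-\alpha}). \tag{3.6}$$

Further, $\partial_\theta u_0=O(1)$ and $|\partial_\theta u_{j+1}|\le(1+Ce^{-|u_j|})|\partial_\theta u_j|+C$, so that $|\partial_\theta u_j|\le C(j+1)$. Each summand of $\log F_n$ is a smooth function of $(\theta,t_j)$ vanishing at $t_j=0$. Hence

$$|\partial_\theta\log F_n|\le C+C\sum_j(j+1)t_j\le C\log^2(1/\lambda).$$

Since $F_n\to\infty$ and $\sqrt\lambda\log^2(1/\lambda)\to0$, B2 follows.

By (3.5) and (3.6), uniformly on $K$ and for all $x$ above a constant,

$$E_\theta[e^{-X_n/x};X_n>0]\asymp\min(1,r^nx^\alpha). \tag{3.7}$$

As in (3.2), $b_n\asymp\sum_xx^{-p/2}\min(1,r^nx^\alpha)$ over dyadic $x\ge j_n$. This proves (ii), which parallels the harmonic moment trichotomy of [12].

If $a_0=0$ and $p\le2\alpha$, then $b_n\ge cnr^n$, whereas $P_\theta(X_n\le x)=O(r^n)$ for fixed $x$. Thus B3 holds in both cases of the first assertion of (i), and Theorem 3.1 applies. In the remaining case the upper bound is the last assertion of Theorem 3.1. The path $X_1=\dots=X_n=1$ has probability $r^n$, and on it no estimate can be close to two distinct parameter values. This gives the lower bound.

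For (iii), observe that

$$P_\theta(0<X_n\le x)\ge E_\theta[e^{-LX_n/x}-e^{1-L}e^{-X_n/x};X_n>0].$$

Take $x=n(m-1)/2$ and $L$ large. By (3.7) the right side is at least $cn^\alpha r^n$. On this event $S\ge n$, so $\hat m\le m-(m-1)/2$. □

**Example 3.1.** For geometric offspring on $\{1,2,\dots\}$ we have $r=e^\theta=1/m$, $\alpha=1$ and $v=m(m-1)$. Under squared error, $T_n$ is

$$1+\frac{X_n-1}{S-n},$$

truncated to the parameter interval. Since $P(X_n=z+1)=m^{-n}(1-m^{-n})^z$, its risk is

$$B_n\sim m(m-1)^2(\log m)\,n\,m^{-n}.$$

Under LINEX loss the estimator is the same, and the risk is multiplied by $ba^2/2$.

We now compute the risk of $\hat m$. Comparing the law of $X_n$ with (2.1) shows that, given $X_n=z+1$, the variable $S-n$ is a sum of $z$ independent variables with masses proportional to $m^{-i}$, $0\le i<n$. Their mean is $\mu+O(nm^{-n})$, where $\mu=1/(m-1)$, and their variance tends to $m\mu^2$. By a Chernoff bound, $(n+z\mu)/S\to1$ in all moments, uniformly in $z$. Since $\hat m-m=-(S-z\mu)/(\mu S)$, uniformly for $z\le n^2m^n$,

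$$E[(\hat m-m)^2\mid X_n=z+1]\sim\frac{n^2+zm\mu^2}{\mu^2(n+z\mu)^2}.$$

Larger $z$ contribute negligibly, because $|\hat m-m|\le m+z$. Summing over $z$,

$$E(\hat m-m)^2\sim(m-1)^2(m-1+m\log m)\,n\,m^{-n}.$$

This gives the efficiency stated in Section 1. It tends to $1/2$ as $m\downarrow1$.

We turn to Example 2.1, where some directions may explode while others do not. Take $\gamma_n(A)=n\log|\det A|$, so that $\tilde A$ maximizes over $K$ the function

$$\Lambda(A)=n\log|\det A|-\tfrac12\sum_{j=1}^n|X_j-AX_{j-1}|^2 .$$

Put

$$\Gamma=\sum_{i\ge1}A^{-i}(A^{-i})^\top,\qquad g_j=A^{j-1-n}X_n,\qquad Q=n\Gamma+\sum_{j=1}^ng_jg_j^\top .$$

For a $d\times d$ matrix $H$ let $\|H\|^2=\operatorname{tr}(HQH^\top)$. Define $J(A)$ through its quadratic form,

$$J[H]=\|H\|^2+n\operatorname{tr}\{(HA^{-1})^2\}. \tag{3.8}$$

Fix $\tau<1$ such that $|A^{-i}|\le C\tau^i$ on $K$.

**Lemma 3.2.** *There is $c_0>0$ such that, for all $A\in K$ and all $H$,*

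$$n|HA^{-1}|^2\le(1-c_0)\|H\|^2,\quad J[H]\asymp\|H\|^2,\quad \sigma^2\asymp\operatorname{tr}Q^{-1}\le C/n,\quad |H|\le C\sigma\|H\|.$$

*If also $A+H\in K$ and $t=\|H\|/\sqrt n$, then*

$$|V^{1/2}J(A+H)V^{1/2}-I|\le C(t+t^2),\qquad \sigma(A+H)\le C(1+t)\sigma(A).$$

*Proof.* The first inequality holds because $\Gamma-A^{-1}(A^{-1})^\top=A^{-1}\Gamma(A^{-1})^\top\ge c_0\Gamma$. The next three follow from it and from $|\operatorname{tr}N^2|\le|N|^2$.

For the second part use the identity

$$(A+H)^{-j}-A^{-j}=-\sum_{i=1}^j(A+H)^{-(j-i+1)}HA^{-i}.$$

It shows that $\Gamma$ and $A^{-1}$ change by $O(|H|)=O(t)$. By Young's convolution inequality it also gives

$$\sum_j|g_j(A+H)-g_j(A)|^2\le C\sum_j|Hg_j|^2\le Cnt^2 .$$

Since $Q\ge cnI$ and $\sum|Q^{-1/2}g_j|^2\le d$, the relative change in $Q$, and hence in $J$, is $O(t+t^2)$. The same estimate gives $Q(A)\le C(1+t^2)Q(A+H)$, which proves the last inequality. □

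Let $F=A^{-n}X_n=\sum_{i\le n}A^{-i}\epsilon_i$. It is normal, with a covariance matrix $\Gamma_n$ bounded above and below. For given $A$, the matrices $Q$ and $J$ are functions of $F$. Write

$$S=\sum_jX_{j-1}X_{j-1}^\top,\qquad R=|Q^{-1/2}SQ^{-1/2}-I|,\qquad \Delta=\nabla\Lambda(A)=\sum_j\epsilon_jX_{j-1}^\top+n(A^{-1})^\top .$$

**Lemma 3.3.** *Conditionally on $F$, in every $L^s$ with $s<\infty$, and uniformly on $K$,*

$$R=O\big(n^{-1/2}(1+|F|)^2\big),\qquad V^{1/2}\Delta=O\big((1+|F|)^2\big).$$

*The conditional law of $V^{1/2}\Delta$ tends to $N(0,I)$, uniformly for $A\in K$ and bounded $F$.*

*Proof.* Solving the recursion backwards gives

$$X_{j-1}=g_j+\zeta_j,\qquad \zeta_j=-\sum_{i=j}^nA^{j-1-i}\epsilon_i .$$

The linear map $\epsilon\mapsto\zeta$ has bounded operator norm. Given $F$, the innovations can be realized as

$$\epsilon_i=\epsilon_i^\circ+(A^{-i})^\top\Gamma_n^{-1}(F-F^\circ),$$

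where $\epsilon^\circ$ is an independent standard normal sample, and $F^\circ,\zeta^\circ$ are formed from it. In particular

$$|\epsilon_j-\epsilon_j^\circ|+|\zeta_j-\zeta_j^\circ|\le C\tau^j|F-F^\circ|. \tag{3.9}$$

The Gaussian matrix $\sum Q^{-1/2}g_j\zeta_j^{\circ\top}$ has bounded variance, and $\sum\zeta_j^\circ\zeta_j^{\circ\top}=n\Gamma+O(\sqrt n)$ in every $L^s$. Together with (3.9) and $Q\ge cnI$, these facts give the bound on $R$.

Fix $H$ with $J[H]=1$, so that $|H|\le Cn^{-1/2}$. We compare $\langle\Delta,H\rangle$ with

$$\sum_j\epsilon_j^{\circ\top}Hg_j+\Big\{\sum_j\epsilon_j^{\circ\top}H\zeta_j^\circ+n\operatorname{tr}(HA^{-1})\Big\}. \tag{3.10}$$

By (3.9), the difference has $L^s$ norm at most

$$Cn^{-1/2}(1+|F|)^2+C(1+|F|)\sum_j\tau^j|Hg_j| .$$

Always $|Hg_j|\le C$. For $j\le c\log n$ with $c$ small, the formula $g_j=A^{j-1}F$ gives $|Hg_j|\le Cn^{-1/4}|F|$. The difference is therefore $O(n^{-c}(1+|F|)^2)$.

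The two parts of (3.10) are centred and uncorrelated. The first has variance $\sum|Hg_j|^2$. The second has variance

$$n|HA^{-1}|^2+n\operatorname{tr}\{(HA^{-1})^2\}+\sum_{i=2}^n(n-i+1)|HA^{-i}|^2 .$$

The total is $J[H]+O(|H|^2)=1+O(1/n)$. After an orthogonal transformation, (3.10) has the form $\sum\{x_iG_i+y_i(G_i^2-1)\}$ with $\max|y_i|\le C|H|\to0$. Its cumulants of order three and higher thus tend to zero. So it has bounded moments and is asymptotically $N(0,1)$. The Cramér–Wold device completes the proof. □

**Theorem 3.3.** *Assume A1–A3 in Example 2.1, with $J$ given by (3.8).*

*(i) $T_n$ is asymptotically minimax with risk $B_n(A)=E_A\rho(J^{-1})$. No condition on the multiplicities of the eigenvalues is needed.*

*(ii) Let $A$ have simple eigenvalues $\lambda_i$. Put $\nu_i=1$ if $\lambda_i$ is real and $\nu_i=2$ otherwise. Then $B_n(A)\asymp\max_ib_{n,i}$, where*

$$b_{n,i}=\begin{cases}|\lambda_i|^{-np},&p<\nu_i,\\ n\,|\lambda_i|^{-n\nu_i},&p=\nu_i,\\ n^{(\nu_i-p)/2}|\lambda_i|^{-n\nu_i},&p>\nu_i.\end{cases}$$

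*(iii) At every such $A$, if $p\ge2$, then $\liminf E_Al(\hat A-A)/B_n(A)>1$. For any $p$, this ratio is at least $cn^{p/2}$ if the maximum in (ii) is eventually attained at an index with $\nu_i<p$.*

*(iv) If $d\ge3$ and $K_0$ contains a neighbourhood of a matrix $\lambda I$, then $\inf_T\sup_{K_0}E_Al(T-A)\asymp n^{-p/2}$, and $T_n$ attains this order.*

*Proof.* *Step 1: conditions (a)–(c).* Passing from $P_A$ to $P_A^*$ changes only the law of $F$. As a function of $F$, $\sigma$ is non-increasing along rays from the origin. The density of $F$ is at most $Ce^{-c|F|^2}$, and at least $c$ on the unit ball. In polar coordinates, for every $s$,

$$E_A[\sigma^p|F|^s;|F|>1]\le C\int_{|u|=1}\sigma^p|_{F=u}\,du\le CE_A[\sigma^p;|F|\le1].$$

Hence all moments of $F$ are bounded under $P_A^*$.

With $N=HA^{-1}$,

$$\Lambda(A+H)-\Lambda(A)=\langle\Delta,H\rangle-\tfrac12\operatorname{tr}(HSH^\top)+n\{\log|\det(I+N)|-\operatorname{tr}N\}. \tag{3.11}$$

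Applying $\log x\le(x^2-1)/2$ to the singular values of $I+N$ bounds the expression in braces by $|N|^2/2$. By Lemma 3.2, (3.11) is therefore at most $\langle\Delta,H\rangle-\frac12(c_0-R)\|H\|^2$ for all $H$. It follows that

$$\|\tilde A-A\|\le C|V^{1/2}\Delta|\qquad\text{on }\{R\le c_0/2\}.$$

On the whole sample space, $\Lambda(\tilde A)\ge\Lambda(A)$ implies

$$\sum|\epsilon_j-(\tilde A-A)(g_j+\zeta_j)|^2\le\sum|\epsilon_j|^2+Cn,$$

and hence $\|\tilde A-A\|^2\le C(n+\sum|\epsilon_j|^2)$. By Lemma 3.3, $P(R>c_0/2\mid F)\le Cn^{-s}(1+|F|)^{4s}$ for every $s$. The Cauchy–Schwarz inequality now bounds each conditional moment of $\|\tilde A-A\|$ by a polynomial in $|F|$, uniformly in $n$. With Lemma 3.2, this proves (b).

For bounded $\|H\|$, (3.11) equals $\langle\Delta,H\rangle-J[H]/2+O(R+n^{-1/2})$. Since $\|\tilde A-A\|$ is tight and $K_0$ lies in the interior of $K$, comparison with the maximizer of this quadratic gives $\xi-V^{1/2}\Delta\to0$ in $P_A^*$-probability. Conditions (a) and (c) now follow from Lemmas 3.2 and 3.3, because $V$ is a function of $F$.

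*Step 2: part (ii).* Let $u_i$ be eigenvectors of $A$ and $v_i$ the dual basis, and put $Y_i=v_i^\top X_n=\lambda_i^nv_i^\top F$. In the basis $(u_i)$, the matrix $\sum g_jg_j^\top$ has entries $Y_i\bar Y_{i'}\sum_{j=1}^n(\lambda_i\bar\lambda_{i'})^{-j}$. The matrix of these sums is bounded. For $n\ge d$ it is uniformly positive definite, by the Vandermonde determinant. Therefore, locally uniformly in $A$,

$$\|H\|^2\asymp\sum_i(n+|Y_i|^2)|Hu_i|^2,\qquad \sigma^2\asymp\max_i(n+|Y_i|^2)^{-1}. \tag{3.12}$$

The variable $v_i^\top F$ is a non-degenerate normal vector of real dimension $\nu_i$. Integration gives $E(n+|Y_i|^2)^{-p/2}\asymp b_{n,i}$, which proves (ii).

*Step 3: condition (d).* Put $\kappa_i=\min(p,\nu_i)\log|\lambda_i|$ and $\kappa_*=\min_i\kappa_i$. Every open set $U$ contains a closed ball on which the eigenvalues are simple and the minimum is attained only at one real eigenvalue or one conjugate pair. Call this set of indices $\mathcal I$.

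Take $\pi_n\propto e^{n\kappa_*(A)}$ on the ball. By Step 2, the marginal density of $A$ under $\Pi^*$ is bounded. As $\sigma\le Cn^{-1/2}$, the boundary of the ball can be ignored. Inside it,

$$\omega_n=\text{const}-n\sum_ic_i\log|\lambda_i|,$$

where $c_i=1$ for $i\notin\mathcal I$ and $c_i=1-\min(p,\nu_i)/\nu_i$ for $i\in\mathcal I$.

Whenever $c_i\ne0$ we have $\nu_i\log|\lambda_i|>\kappa_*$. Since $\sigma$ is bounded, it follows that, uniformly on the ball,

$$P_A^*(|Y_i|\le n^2)\le Cn^4|\lambda_i|^{-n\nu_i}/b_n\to0 .$$

Let $\|H\|$ be bounded, and let $\check v_i$ be the left eigenvector of $A+H$ near $v_i$. Then

$$\{\lambda_i(A+H)-\lambda_i(A)\}\,\check v_i^\top u_i=\check v_i^\top Hu_i .$$

By (3.12) the right side is $O(n^{-2})$ when $|Y_i|>n^2$. Thus $\omega_n$ changes by $O(1/n)$ with $\Pi^*$-probability tending to one. This proves (d), and Lemma 3.1 gives (i).

*Step 4: part (iii).* We have

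$$\hat A-A=\Delta S^{-1}-n(A^{-1})^\top S^{-1}. \tag{3.13}$$

The event $E_i=\{|F|\le1,\ |Y_i|^2\le n\}$ has probability at least $cn^{\nu_i/2}|\lambda_i|^{-n\nu_i}$, and on it $|Q^{-1}|\ge c/n$. Given $E_i$, Lemma 3.3 shows that the first term of (3.13) tends to zero in probability, while the norm of the second stays above a constant. Therefore

$$E_A[l(\hat A-A);E_i]\ge cn^{\nu_i/2}|\lambda_i|^{-n\nu_i}. \tag{3.14}$$

When $\nu_i<p$ the right side is $cn^{p/2}b_{n,i}$, which proves the second assertion.

The only case left is $p=2$ with a non-real $\lambda_i$ dominating. The real eigenvalues then contribute $o(b_n)$. By (3.12),

$$E_A[\sigma^2;\sigma>n^{-2}]\le o(b_n)+C|\lambda_i|^{-2n}\log n=o(b_n).$$

On $\{\sigma\le n^{-2}\}$ we have $J[H]=(1+o(1))\|H\|^2$, and the second term of (3.13) is $O(n\sigma^2)=o(\sigma)$ in $P_A^*$-probability. So $\hat A-A=V^{1/2}\xi+o(\sigma)$ in $P_A^*$-probability. By (a) and Fatou's lemma, this event contributes at least $(1-o(1))B_n$ to the risk. For large $n$ it is disjoint from $E_i$, which adds $cB_n$ by (3.14).

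*Step 5: part (iv).* The upper bound follows from (i), since $\sigma^2\le C/n$. The lower bound uses the collinearity of regressors with a common explosive root (compare Magdalinos and Phillips [11]). Consider

$$A=\begin{pmatrix}\lambda&w^\top\\0&\lambda I_{d-1}\end{pmatrix},$$

with $w$ uniform on a small ball in $R^{d-1}$. The last $d-1$ coordinates $Z_j$ of $X_j$ are ancillary. Given them, the model is a normal linear regression on $Z_{j-1}$ with coefficient $w$.

As $d-1\ge2$, there is a unit vector $e$ orthogonal to $Z_n$. By the backward decomposition in Lemma 3.3, $\sum(e^\top Z_{j-1})^2\le Cn$ with probability at least $1/2$. On that event the conditional laws under $w$ and $w+e/\sqrt n$ have bounded Kullback–Leibler divergence. The two conditional risks of any estimator thus sum to at least $cn^{-p/2}$. Integrating over those $w$ for which both points lie in the ball, and then over $(Z_j)$, completes the proof. □

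**Example 3.2.** For $d=1$ and $A=\theta$, the autoregression considered in [4],

$$J=\frac n{\theta^2}+\frac{n+(1-\theta^{-2n})X_n^2}{\theta^2-1}.$$

Integrating $1/J$ against the normal density of $X_n$ gives, for squared error,

$$B_n\sim\sqrt{\frac\pi2}\ \frac{|\theta|(\theta^2-1)^{3/2}}{(2\theta^2-1)^{1/2}}\ n^{-1/2}|\theta|^{-n}.$$

By comparison, $\delta_n^2\asymp\theta^{-2n}$.

## 4. Concluding remarks

The bound $E\rho(J^{-1})$ has the form of the LAMN bound, but the expectation is taken before the limit. If $\delta_n^2J\Rightarrow W$ and the moments of order $-p/2$ converge, the two agree. Otherwise the correction $\gamma_n$, which does not affect the limit law of the estimator in the LAMN case, can change the order of its risk.

The correction has appeared before for other purposes. The factor $|\theta|^n$ is the Jacobian in the likelihood of a noncausal autoregression (Breidt et al. [5]), and it is the exponential part of the Jeffreys prior advocated by Phillips [14]. It is also, to leading order, the effect on the rare paths of conditioning on the last observation. Conditional inference in non-ergodic models was developed by Basawa and Brockwell [1] and Sweeting [18]. The present results show that such an adjustment can matter for the leading term of the risk.

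The dependence of $T_n$ on $K$ can be removed by letting $K$ increase to $\Theta$ sufficiently slowly. The estimator does use the knowledge that the process is explosive or supercritical. The lower bound (2.4) concerns open sets, so it does not exclude superefficiency at exceptional points.

Three questions remain open here: (1) the minimax constant in Theorem 3.2 when $a_0=0$ and $p>2\alpha$; (2) vector autoregressions with an unknown or non-normal innovation law; and (3) LINEX loss applied to the rescaled error $\delta_n^{-1}(T-\theta)$, a distinction which does not arise for power losses.

## References

[1] Basawa, I. V. and Brockwell, P. J. (1984). Asymptotic conditional inference for regular nonergodic models with an application to autoregressive processes. *Ann. Statist.* **12** 161–171.

[2] Basawa, I. V. and Scott, D. J. (1983). *Asymptotic Optimal Inference for Non-ergodic Models*. Springer, New York.

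[3] Bercu, B. (2001). On large deviations in the Gaussian autoregressive process: stable, unstable and explosive cases. *Bernoulli* **7** 299–316.

[4] Bhattacharya, D. and Basu, A. K. (2006). Local asymptotic minimax risk bounds in a locally asymptotically mixture of normal experiments under asymmetric loss. arXiv:math/0611187.

[5] Breidt, F. J., Davis, R. A., Lii, K.-S. and Rosenblatt, M. (1991). Maximum likelihood estimation for noncausal autoregressive processes. *J. Multivariate Anal.* **36** 175–198.

[6] Djehiche, B. and Mazhar, O. (2021). Non asymptotic estimation lower bounds for LTI state space models with Cramér–Rao and van Trees. arXiv:2109.08582.

[7] Faradonbeh, M. K. S., Tewari, A. and Michailidis, G. (2018). Finite time identification in unstable linear systems. *Automatica* **96** 342–353.

[8] Hájek, J. (1972). Local asymptotic minimax and admissibility in estimation. *Proc. Sixth Berkeley Symp. Math. Statist. Probab.* **1** 175–194.

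[9] Jeganathan, P. (1983). Some asymptotic properties of risk functions when the limit of the experiment is mixed normal. *Sankhyā Ser. A* **45** 66–87.

[10] Le Breton, A. and Pham, D. T. (1989). On the bias of the least squares estimator for the first order autoregressive process. *Ann. Inst. Statist. Math.* **41** 555–563.

[11] Magdalinos, T. and Phillips, P. C. B. (2009). Limit theory for cointegrated systems with moderately integrated and moderately explosive regressors. *Econometric Theory* **25** 482–526.

[12] Ney, P. E. and Vidyashankar, A. N. (2003). Harmonic moments and large deviation rates for supercritical branching processes. *Ann. Appl. Probab.* **13** 475–489.

[13] Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Discussion paper, Nuffield College, Oxford.

[14] Phillips, P. C. B. (1991). To criticize the critics: an objective Bayesian analysis of stochastic trends. *J. Appl. Econometrics* **6** 333–364.

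[15] Phillips, P. C. B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. *Econometric Theory* **29** 808–837.

[16] Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. arXiv:1812.01251.

[17] Sweeting, T. J. (1980). Uniform asymptotic normality of the maximum likelihood estimator. *Ann. Statist.* **8** 1375–1381.

[18] Sweeting, T. J. (1986). Asymptotic conditional inference for the offspring mean of a supercritical Galton–Watson process. *Ann. Statist.* **14** 925–933.

[19] Takagi, Y. (1994). Local asymptotic minimax risk bounds for asymmetric loss functions. *Ann. Statist.* **22** 39–48.
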